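# The Complexity of Likelihood-Based Confidence Bounds for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of maximizing the value of a Markov chain over all transition matrices whose log-likelihood is within a given radius of the maximum. This non-convex problem arises in distributionally robust prediction from Markovian data and in the testing of a fixed policy. For every fixed discount factor we determine its additive approximability. It has a polynomial-time approximation scheme for arbitrary sample counts and radii, and it has no fully polynomial scheme unless P = NP, even when all states are sampled equally often. The average reward problem is also strongly NP-hard, even for counts arbitrarily close to the stationary proportions. When the radius per sample is fixed, however, it can be solved globally to accuracy $\varepsilon$ with a number of convex programs that is independent of the number of states and quasi-polynomial in $1/\varepsilon$.

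## 1. Introduction

A natural upper confidence bound for the value of an unknown Markov chain is the largest value of any chain that a likelihood ratio test does not reject. In the large deviations regime this bound is statistically optimal (Sutter et al., 2020), but computing it is a non-convex problem, because all rows of the transition matrix share one likelihood budget. Li et al. (2021) observed that no efficient algorithm was known, and gave a Frank–Wolfe method that reaches a stationary point. With objective and constraint interchanged, the same problem governs the sample complexity of policy testing (Ariu et al., 2025). To our knowledge, neither a hardness proof nor a polynomial-time approximation scheme has been published for it.

In this paper we give both. The problem is strongly NP-hard, although there are no actions to choose and the uncertainty set has a single constraint. For fixed accuracy it can be solved globally in polynomial time when either the discount factor or the radius per sample is fixed. Section 4 states these results.

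### 1.1 Related Work

For a single row, optimization over a likelihood ball reduces to a scalar dual problem (Nilim and El Ghaoui, 2005; Honda and Takemura, 2010; Cowan et al., 2019). Lemma 7 uses that dual bound. If each row has its own budget, robust dynamic programming applies (Iyengar, 2005; Nilim and El Ghaoui, 2005).

Wiesemann et al. (2013) prove that policy evaluation is strongly NP-hard over general convex non-rectangular sets. Boone and Maillard (2025) prove hardness of a related information test when a constrained class of models is part of the input. In both cases the reduction is free to design the set of admissible models. Here every stochastic matrix is admissible and only the data can be designed.

Relaxing stochastic matrices to substochastic ones to obtain geometric programs is known in the verification of parametric models (Cubuktepe et al., 2017). Our enumeration of the dense part of an instance follows the weak regularity argument of Frieze and Kannan (1999). The reductions use the perturbation series of Schweitzer (1968) and the theorem of Motzkin and Straus (1965).

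### 1.2 Paper Structure

Section 2 defines the problem, and Section 3 describes an algorithm for each criterion. Section 4 contains the guarantees and the hardness theorems, and Section 5 lists what remains open. The theorems are proved in Appendix A, using lemmas from Appendix B.

## 2. Formulation

### 2.1 The Confidence Bound

Let $S$ be a set of $d\ge2$ states. The input consists of an empirical transition matrix $P$ with rows $p_x$, weights $w_x>0$ proportional to the sample counts, rewards $r\in[0,1]^S$, and a radius $\delta>0$. All input numbers are rational. Write $w(B)=\sum_{x\in B}w_x$ and

$$
\mathbf I(p,q)=\sum_{y:\,p_y>0}p_y\ln\frac{p_y}{q_y},\qquad D(Q)=\sum_x w_x\,\mathbf I(p_x,q_x).
$$

We use the same formulas for substochastic matrices. The function $D$ is convex and is non-increasing in each entry. Let $e_y$ denote the point mass at $y$.

For an initial distribution $\nu$ and a discount factor $\gamma\in(0,1)$, put

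$$
V^Q=(1-\gamma)(I-\gamma Q)^{-1}r,\qquad J_\gamma(Q)=\nu V^Q,\qquad H=\frac1{1-\gamma}.
$$

For the average reward criterion, $J_1(Q)$ is the largest value of $\pi r$ over stationary distributions $\pi$ of $Q$. In both cases we wish to compute

$$
C_\gamma(\delta)=\max\{J_\gamma(Q):\ Q\text{ stochastic},\ D(Q)\le\delta\}.
$$

Scaling $w$ and $\delta$ together changes nothing. When $w(S)=1$, $D$ is the conditional relative entropy, and $C_1$ is the worst-case expectation problem of Li et al. (2021) for the empirical pair frequencies $w_xp_{xy}$.

The likelihood ratio statistic $\min\{D(Q):J_\gamma(Q)\ge\rho\}$ is at most $\delta$ exactly when $C_\gamma(\delta)\ge\rho$. The two quantities therefore have the same decision problem.

### 2.2 Geometric Programs

A geometric program minimizes a posynomial in positive variables, subject to constraints of the form "posynomial $\le$ monomial". It is convex in the logarithms of the variables. The constraint $D(q)\le\delta$ has this form, since it is linear in $\ln q$.

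We use a standard consequence of the ellipsoid method (Grötschel et al., 1988). Suppose a feasible program has its variables confined to $[2^{-L},2^L]$. In time polynomial in its size, $L$ and $\ln(1/\zeta)$, one can find a point that satisfies every constraint, and attains the optimal value, up to a factor $e^\zeta$. We call such a point a *$\zeta$-solution*.

## 3. Algorithms for Global Optimization

Both algorithms optimize over substochastic matrices and then restore the missing mass. Restoring mass cannot increase $D$.

### 3.1 An Algorithm for the Average Reward Criterion

Normalize $w(S)=1$, put $\kappa=\min(\delta,1)$, and fix $0<\zeta\le\varepsilon\le1/2$. Take variables $\pi_x$, and $q_{xy}$ for $p_{xy}>0$, all in $[\zeta^2/d,1]$. The other entries of $q$ are zero. Impose

$$
\sum_yq_{xy}\le1,\qquad \sum_x\pi_xq_{xy}\le\pi_y,\qquad D(q)\le\delta+2\zeta. \tag{1}
$$

Call a state $x$ *light* if $w_x\ln(4/(\varepsilon\kappa))\le\kappa/2$. For $\rho=1,1-\varepsilon,1-2\varepsilon,\dots$, let $A=\{x:r_x>\rho\}$ and proceed as follows.

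1. If $A$ contains a light state $x$, stop and return the matrix with rows
$$
q_x=\tfrac{\varepsilon\kappa}4p_x+\big(1-\tfrac{\varepsilon\kappa}4\big)e_x,\qquad q_y=\big(1-\tfrac\kappa4\big)p_y+\tfrac\kappa4e_x\quad(y\ne x).
$$
2. Otherwise, consider each probability vector $u$ on $A$ whose entries are multiples of $1/\lceil |A|/\varepsilon\rceil$. Look for a $\zeta$-solution of (1) together with
$$
u_a\sum_{y\notin A}(\rho-r_y)\pi_y\le(r_a-\rho)\pi_a\qquad(a\in A). \tag{2}
$$
If one is found, complete $e^{-\zeta}q$ to a stochastic matrix by Lemma 6, return it and stop.

### 3.2 An Algorithm for the Discounted Criterion

Normalize $\delta=1$. Let $\eta\le1/(6H)$ be the reciprocal of an integer, and put

$$
t_0=\lceil H\ln(1/\eta)\rceil,\qquad \Lambda=\eta^{-3}t_0(1+\eta^{-3})^{t_0},\qquad \beta=6\eta H.
$$

**Rows that may change.** For each choice of a state $x^\circ$, define

$$
z=\sum_{t<t_0}\nu\big(\eta^{-3}P+\mathbf 1e_{x^\circ}\big)^t,\qquad W=\{x:z_x\ge\eta^3w_x\}.
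$$

Summing the entries of $z$ shows that $w(W)\le\Lambda$. Only rows in $W$ will be changed.

Let $\tau\in\{0,1,\dots,\infty\}$ be the first time the chain $P$ is in $W$. By solving linear systems, compute

$$
\Gamma_{yx}=\mathbb E_y[\gamma^{\tau+1};X_\tau=x],\qquad \Gamma_y=\sum_{x\in W}\Gamma_{yx}\le\gamma,\qquad R_y=(1-\gamma)\,\mathbb E_y\sum_{t\le\tau}\gamma^tr_{X_t}.
$$

If $Q$ agrees with $P$ outside $W$, then

$$
V^Q_y=R_y+\sum_{x\in W}\Gamma_{yx}\,(q_xV^Q). \tag{3}
$$

**Concentrated and dense parts.** Put $W_y=\{x\in W:w_x<\eta^3\Gamma_{yx}\}$ and $\varphi_y(x)=\mathbf 1\{x\notin W_y\}\,\Gamma_{yx}/w_x$. In the inner product $\langle f,g\rangle=\sum_{x\in W}w_xf_xg_x$,

$$
w(W_y)\le\eta^3,\qquad \|\varphi_y\|^2\le\eta^{-3}. \tag{4}
$$

**Enumeration.** Try every state $x^*$, every $\hat M\in\eta\mathbb Z\cap[0,1]$, and every vector $\hat g$ that is a sum of at most $\Lambda\eta^{-5}$ terms of the form $\pm\eta^4\varphi_y$. Set

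$$
\hat k_y=\hat M(1-\Gamma_y)-R_y+\langle\varphi_y,\hat g\rangle+5\eta.
$$

Discard the choice if $\hat k_y<\eta$ or $\langle\varphi_y,\hat g\rangle<-\eta$ for some $y$. Otherwise minimize $\nu G$ subject to

$$
\begin{aligned}
&\hat k_y+\sum_{x\in W_y}\Gamma_{yx}g_x\le G_y, &&\langle\varphi_y,g\rangle\le\langle\varphi_y,\hat g\rangle+\eta+\beta &&(y\in S),\\
&\sum_yq_{xy}G_y\le g_x, &&\sum_yq_{xy}\le1 &&(x\in W),\\
&G_{x^*}\le\beta, &&\sum_{x\in W}w_x\mathbf I(p_x,q_x)\le1+2\eta.
\end{aligned} \tag{5}
$$

The variables are $G_y,g_x\in[\beta,2]$ and, for $x\in W$ and $p_{xy}>0$, the entries $q_{xy}\in[\eta^{1+1/\eta}p_{xy},1]$. This is a geometric program.

**Output.** Given a $\zeta$-solution with $\zeta=\eta/(1+\Lambda)$, multiply $q$ by $e^{-\zeta}$ and send the missing mass of each row to $x^*$. Keep the rows of $P$ outside $W$. The resulting matrix $\hat Q$ has $D(\hat Q)\le1+3\eta$. By convexity, the candidate $(\hat Q+3\eta P)/(1+3\eta)$ has $D\le1$. Return the candidate with the largest value.

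## 4. Computational Guarantees and Limits

### 4.1 Average Reward

We begin with a case that needs no enumeration.

**Theorem 1.** *Let $w(S)=1$, and let $r$ be the indicator of one state. A single geometric program yields a stochastic $Q$ with $D(Q)\le\delta+4\zeta$ and $J_1(Q)\ge C_1(\delta)-3\zeta$, in time polynomial in the input size and $\ln(1/\zeta)$.*

For general rewards we have the following guarantee.

**Theorem 2.** *The algorithm of Section 3.1 returns a stochastic $Q$ with $D(Q)\le\delta+4\zeta$ and $J_1(Q)\ge C_1(\delta)-4\varepsilon$. It solves at most*

$$
(1/\varepsilon)^{O\left(\kappa^{-1}\ln(4/(\varepsilon\kappa))\right)}
$$

*geometric programs, each in time polynomial in the input size and $\ln(1/\zeta)$.*

Both theorems are proved in Appendix A.1. In Li et al. (2021), the normalized radius is the prescribed exponential decay rate of the probability that the bound fails. For every fixed rate, Theorem 2 replaces their stationarity guarantee by a global one, with no mixing assumption.

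The next result shows that the running time cannot be polynomial in all parameters at once.

**Theorem 3.** *Fix a rational $\xi\in(0,1/8]$. For some constant $c$, it is NP-hard to approximate $C_1(\delta)$ within $d^{-c}$, even when all numerators and denominators in the input are at most $d^c$. This holds when $P$ is irreducible, its stationary distribution satisfies $|\pi_x/w_x-1|\le4\xi$ for all $x$, and $1-r$ is the indicator of one state.*

The reduction is in Appendix A.2. Thus the upper confidence bound for one stationary probability is a convex problem, while the lower bound is strongly NP-hard.

### 4.2 Discounted Reward

**Theorem 4.** *Let $\varepsilon\le1/2$ and take $\eta$ to be a sufficiently small constant multiple of $\varepsilon/H^2$. The algorithm of Section 3.2 returns a stochastic $Q$ with $D(Q)\le\delta$ and $J_\gamma(Q)\ge C_\gamma(\delta)-\varepsilon$, in time*

$$
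d^{\exp(O(H\ln^2(H/\varepsilon)))}\cdot\mathrm{poly}(\text{input size}).
$$

The proof is in Appendix A.3. The exponent is large, but it does not depend on the weights or the radius, and the radius is not enlarged.

**Theorem 5.** *Fix a rational $\gamma\in(0,1)$. For some constant $c$, it is NP-hard to approximate $C_\gamma(\delta)$ within $d^{-c}$, even when all weights are equal and all numerators and denominators in the input are at most $d^c$.*

The reduction is in Appendix A.4. Theorems 4 and 5 together show that the discounted problem has an additive polynomial-time approximation scheme, and no fully polynomial one unless P = NP.

A Markov chain is a decision process with one action. Hence it is also NP-hard to compare the likelihood ratio statistic of policy testing with a threshold, even under uniform sampling.

## 5. Conclusion and Future Work

A likelihood budget shared between rows is enough to make the evaluation of an uncontrolled chain NP-hard. At fixed accuracy, the non-convexity can be removed by polynomial enumeration if the discount factor or the radius per sample is fixed.

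Two cases are not settled here. Theorem 3 allows weights arbitrarily close to stationary, but it does not cover exactly stationary weights, which a single closed trajectory produces. Theorems 1 and 2 do apply to such data. We also do not know whether the average reward problem has a polynomial-time approximation scheme uniformly in the radius.

## Appendix A. Proofs of the Theorems of Section 4

### A.1 Proof of Theorems 1 and 2

Constraints (1) describe the attainable stationary distributions. A state with few samples can be made almost absorbing, so only states with many samples require enumeration, and there are few of those.

**Proof.** Let $Q^*$ and its stationary distribution $\pi^*$ be optimal. Put

$$
\sigma=(1-\zeta)\pi^*+\zeta\,\mathrm{unif},\qquad Q'=(1-\zeta)Q^*+\zeta\mathbf 1\sigma.
$$

The stationary distribution of $Q'$ is $\pi'=\zeta\sigma(I-(1-\zeta)Q^*)^{-1}\ge(1-\zeta)\pi^*$. All entries of $Q'$ and $\pi'$ are at least $\zeta^2/d$, and $D(Q')\le\delta-\ln(1-\zeta)\le\delta+2\zeta$. Thus $\pi'$ and the restriction of $Q'$ to the support of $P$ satisfy (1).

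Conversely, let $(\pi,q)$ be a $\zeta$-solution of (1). Lemma 6 applies to $\pi$ and $e^{-\zeta}q$. It gives a stochastic $Q$ with $\pi Q=\pi$ and $D(Q)\le\delta+4\zeta$.

For Theorem 1, let $r$ be the indicator of $a$. Add the constraint $\sum_x\pi_x\le1$ and minimize $1/\pi_a$. A $\zeta$-solution satisfies

$$
\frac{\pi_a}{\sum_x\pi_x}\ge e^{-2\zeta}(1-\zeta)C_1(\delta)\ge C_1(\delta)-3\zeta.
$$

For Theorem 2, we first show that stopping at level $\rho$ gives value at least $\rho-\varepsilon$.

The matrix in Step 1 has $D\le-\ln(1-\kappa/4)+\kappa/2\le\delta$. Comparing stationary flows into and out of $x$ gives $(1-\pi_x)\kappa/4\le\varepsilon\kappa/4$. Its value is therefore at least $r_x-\varepsilon$.

In Step 2, normalize $\pi$ and write

$$
B_+=\sum_{a\in A}(r_a-\rho)\pi_a,\qquad B_-=\sum_{y\notin A}(\rho-r_y)\pi_y\le1.
$$

Summing (2) gives $B_-\le e^\zeta B_+$. Hence $\pi r-\rho=B_+-B_-\ge-\zeta$.

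Next suppose the algorithm reaches Step 2 at a level $\rho\le C_1(\delta)-2\varepsilon$. For $\pi'$ we have $B_+-B_-\ge\varepsilon$, so $B_+\ge(1+\varepsilon)B_-$. Round the numbers $(1+\varepsilon)(r_a-\rho)\pi'_a/B_+$ down to the grid. Their sum remains at least one, so they can be lowered further to a grid probability vector $u$. This $u$ satisfies (2), and the algorithm stops. It therefore always stops at a level $\rho\ge C_1(\delta)-3\varepsilon$.

Finally, Step 2 is reached only if $A$ has no light state, in which case $|A|\le(2/\kappa)\ln(4/(\varepsilon\kappa))$. There are at most $(e(2+1/\varepsilon))^{|A|}$ grid vectors at each of $O(1/\varepsilon)$ levels. ∎

### A.2 Proof of Theorem 3

We build a chain in which many ways of spending the budget tie at first order. The second-order term, given by Lemma 8, then selects a maximum independent set.

Let $\mathcal G$ be a cubic graph with $n$ vertices, edge set $E$, adjacency matrix $A_{\mathcal G}$ and independence number $\alpha$. Computing $\alpha$ is NP-hard (Garey and Johnson, 1979). The Motzkin–Straus theorem states that

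$$
\min\Big\{t^{\mathsf T}(I+A_{\mathcal G})t:\ t\ge0,\ \sum_it_i=1\Big\}=\frac1\alpha. \tag{6}
$$

We also use the identity $\sum_{ij\in E}(t_i\pm t_j)^2=t^{\mathsf T}(3I\pm A_{\mathcal G})t$.

**Proof.** The states are the edges, the vertices, and three further states $s,\bot,\top$. From $s$ the chain moves to a uniform edge, then to a uniform endpoint of that edge, and then through $\bot$ and $\top$ back to $s$. The reward is zero at $\bot$ and one elsewhere.

Each of the five layers has stationary mass $1/5$, so $J_1(P)=4/5$. Set $w_x=\pi_x/\theta_x$, with $\theta_x$ as in the table. The table also lists the quantities $h$ (up to an additive constant) and $a$ of Appendix B.

| state | $\top$ | $s$ | edge | vertex | $\bot$ |
|---|---|---|---|---|---|
| $\theta_x$ | $1$ | $1-4\xi$ | $1+2\xi$ | $1$ | $1$ |
| $h_x$ | $4/5$ | $3/5$ | $2/5$ | $1/5$ | $0$ |
| $a_x$ | $1/5$ | $2/5$ | $3/5$ | $4/5$ | $0$ |

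Take $U$ to be the vertices and $\lambda=4/5$. Condition (i) of Lemma 8 is immediate. For (ii), a state $x\notin U$ has

$$
s_{xy}\ge w_x(4/5-\theta_xa_x)\ge w_x/20.
$$

A vertex $x$ has $s_{x\top}=0$ and $s_{xy}\ge w_x/5$ for $y\ne\top$. The chain visits $s$ every five steps, so $\|Z\|=O(1)$. The lemma therefore applies with $K=O(n)$.

Let $\sum_iw_it_i=1$, that is, $\sum_it_i=5n$. The function $f_t$ solves $f_t-Pf_t=b_t-(\pi b_t)\mathbf 1$. Up to a constant on each layer, it equals $\lambda t_i$ at vertex $i$ and $\lambda(t_i+t_j)/2$ at edge $ij$. Also $f_t(\top)-f_t(\bot)=4/5$. Only $s$ and the edges contribute variances to (9), so

$$
\begin{aligned}
\Phi(t)&=\frac{\lambda}{60n}\,t^{\mathsf T}\big[6I-(1+2\xi)(3I-A_{\mathcal G})-(1-4\xi)(3I+A_{\mathcal G})\big]t+2(1-4\xi)-\frac45\\
&=\frac{\lambda\xi}{10n}\,t^{\mathsf T}(I+A_{\mathcal G})t+\frac65-8\xi.
\end{aligned}
$$

By (6) and Lemma 8,

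$$C_1(\delta)=\frac45+\frac45\delta-\Big(\frac65-8\xi+\frac{2\xi n}{\alpha}\Big)\delta^2+O\big(n^{O(1)}\delta^{9/4}\big).
$$

Distinct values of $1/\alpha$ differ by at least $n^{-2}$. Choose $\delta=n^{-c'}$, with the constant $c'$ so large that the remainder is below $\xi\delta^2/(4n)$. An approximation of $C_1(\delta)$ within $\xi\delta^2/(4n)$ then determines $\alpha$. Since $d=\Theta(n)$, the theorem follows. ∎

### A.3 Proof of Theorem 4

The obstacle to a geometric program is that the constant terms in the Bellman inequalities can be negative. We show that a substantially negative term allows a cheap improvement of the best state value. After a bounded number of such improvements, all these terms are nearly non-negative.

We use two standard facts.

- Changing every row by at most $\eta$ in total variation changes all values by at most $\eta H$.
- If $Q'V^Q\ge QV^Q$, then $V^{Q'}\ge V^Q$ (policy improvement).

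**Proof.** *Step 1: restricting the changes to $W$.* Start with $(1-\eta)Q^*+\eta P$, where $Q^*$ is optimal. Reset to $p_x$ every row with $\mathbf I(p_x,q_x)\le\eta^2$. By Pinsker's inequality, the total loss is at most $2\eta H$. The set $W_0$ of rows that still differ from $P$ has $w(W_0)\le\eta^{-2}$.

Let $x^\circ$ maximize the current value function. For $y\ne x^\circ$, lower each entry that exceeds $\eta^{-3}p_{xy}$ to that value, and move the excess to $x^\circ$. This is a policy improvement. It increases the divergence of a row by at most

$$
\sum_{y\text{ lowered},\ p_{xy}>0}p_{xy}\ln\frac{\eta^3q_{xy}}{p_{xy}}\le\eta^3,
$$

so $D$ increases by at most $\eta$.

Now $Q\le\eta^{-3}P+\mathbf 1e_{x^\circ}$ entrywise. The probability of visiting $W_0\setminus W$ before time $t_0$ is thus at most

$$
\sum_{x\in W_0\setminus W}z_x\le\eta^3w(W_0)\le\eta.
$$

Resetting those rows loses at most $\eta+\gamma^{t_0}\le2\eta$. We obtain a matrix $Q$ that equals $P$ outside $W$ and satisfies

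$$
Q\ge\eta P,\qquad D(Q)\le1+\eta,\qquad J_\gamma(Q)\ge C_\gamma(1)-4\eta H.
$$

*Step 2: making the constant terms nearly non-negative.* For the current $Q$, let $M=V^Q_{x^*}=\max_yV^Q_y$ and define

$$
G_y=M-V^Q_y,\qquad g_x=q_xG,\qquad k_y=M(1-\Gamma_y)-R_y+\langle\varphi_y,g\rangle.
$$

Both $G$ and $g$ take values in $[0,1]$. Equation (3) becomes

$$
G_y=k_y+\sum_{x\in W_y}\Gamma_{yx}g_x. \tag{7}
$$

Suppose $k_y<-2\eta$ for some $y$. Replace $q_x$ by $\eta q_x+(1-\eta)e_{x^*}$ for all $x\in W_y$, and call the result $Q'$. This is a policy improvement. Hence $q'_xV^{Q'}\ge M-\eta$ on $W_y$, and $q'_xV^{Q'}\ge M-g_x$ on $W\setminus W_y$. By (3),

$$
V^{Q'}_y\ge M-k_y-\eta>M+\eta.
$$

Values lie in $[0,1]$, so this operation can be repeated at most $1/\eta$ times. By (4), each repetition increases $D$ by at most $\eta^3\ln(1/\eta)$. The final matrix, again called $Q$, has no smaller value and satisfies

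$$
D(Q)\le1+2\eta,\qquad Q\ge\eta^{1+1/\eta}P,\qquad k_y\ge-2\eta\quad\text{for all }y.
$$

*Step 3: one enumerated choice is accurate.* Start from $\hat g=0$. While $|\langle\varphi_y,g-\hat g\rangle|>\eta$ for some $y$, add $\pm\eta^4\varphi_y$ to $\hat g$, with the sign of that inner product.

By (4), each addition lowers $\|g-\hat g\|^2$ by at least $2\eta^5-\eta^5=\eta^5$. Since $\|g\|^2\le\Lambda$, the process ends within $\Lambda\eta^{-5}$ additions. The resulting $\hat g$ is therefore enumerated.

Take this $\hat g$, the states $x^\circ$ and $x^*$ above, and $\hat M\in(M-\eta,M]$. Then

$$
\eta\le k_y+3\eta\le\hat k_y\le k_y+6\eta,\qquad \langle\varphi_y,\hat g\rangle\ge-\eta,
$$

so the choice is not discarded.

Consider the point $(G+\beta,\ g+\beta,\ q)$, with $q$ restricted to the support of $P$. It satisfies the first constraint of (5) by (7) and the identity $6\eta+\gamma\beta=\beta$. It satisfies the second because $\langle\varphi_y,\mathbf 1\rangle\le1$. The remaining constraints are immediate. The optimum of (5) is therefore at most $M-J_\gamma(Q)+\beta$.

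*Step 4: the computed matrix has nearly this value.* Now let $(G,g,q)$ denote the $\zeta$-solution for this choice, and put $\underline V=\hat M\mathbf 1-G$. Both sides of every constraint involving $G$ or $g$ are bounded by an absolute constant. These constraints therefore hold with additive error $O(\eta)$.

The missing mass of each row goes to $x^*$, where $G_{x^*}=O(\beta)$. Hence $\hat q_x\underline V\ge\hat M-g_x-O(\beta)$ for $x\in W$. The first two constraints of (5) now give

$$
R_y+\sum_{x\in W}\Gamma_{yx}(\hat q_x\underline V)\ \ge\ \hat M-\hat k_y-\sum_{x\in W_y}\Gamma_{yx}g_x-O(\beta)\ \ge\ \underline V_y-O(\beta).
$$

As a function of $\underline V$, the left side is a monotone $\gamma$-contraction whose fixed point is $V^{\hat Q}$. Iterating gives $V^{\hat Q}\ge\underline V-O(\beta H)$. Together with Steps 1–3, this yields $J_\gamma(\hat Q)\ge C_\gamma(1)-O(\eta H^2)$. The final mixture with $P$ loses a further $O(\eta H)$.

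The number of programs is at most $d^2(1+1/\eta)(2d+1)^{\Lambda\eta^{-5}}$, and $\ln\Lambda=O(H\ln^2(1/\eta))$. This gives the stated running time. ∎

### A.4 Proof of Theorem 5

We use the graph and notation of Appendix A.2. The weights are now equal, so we tune a transition probability to obtain the form (6).

**Proof.** Let $n_0=\lceil2H\rceil$. The states are:

- the edges and the vertices;
- $n_0$ private *middle* states for each edge;
- $n_0$ private *low* states for each vertex;
- one state $\top$.

The middle states, the low states and $\top$ are absorbing. An edge moves to each endpoint with probability $p=3/11$, and otherwise to one of its middle states, chosen uniformly. A vertex moves to one of its low states, chosen uniformly.

All weights equal one, and $\nu$ is uniform on the edges. Put

$$
v_0=1-\frac\gamma2,\qquad m_0=\frac{\gamma(1-\gamma)}{|E|},\qquad \lambda=3p\gamma m_0.
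$$

The rewards and the resulting quantities of Appendix B are as follows.

| state | edge | vertex | middle | low | $\top$ |
|---|---|---|---|---|---|
| $r_x$ | $0$ | $v_0$ | $(1-\gamma)v_0$ | $0$ | $1-\gamma$ |
| $h_x$ | $\gamma v_0$ | $v_0$ | $v_0$ | $0$ | $1$ |
| $a_x$ | $\gamma/2$ | $1$ | $\gamma/2$ | $1$ | $0$ |
| $m_x$ | $m_0$ | $\lambda$ | $\le m_0/2$ | $\le\lambda/2$ | $0$ |

The function $h$ is constant on the support of every row. Let $U$ be the set of vertices. Outside $U$ we have $m_xa_x\le11\lambda/18$. For $x\in U$ we have $s_{x\top}=0$, and $s_{xy}\ge\lambda\gamma/2$ for $y\ne\top$. Hence Lemma 8 applies with $K=O_\gamma(n)$.

The function $f_t$ equals $\gamma t_i$ at vertex $i$ and vanishes at all absorbing states. The middle sum in (9) is therefore zero, and only the edges contribute variances. Since $\gamma m_0/\lambda=1/(3p)$,

$$
\begin{aligned}
\Phi(t)&=\frac\lambda2\Big[\sum_it_i^2-\frac1{9p^2}\sum_{ij\in E}\big(p(t_i^2+t_j^2)-p^2(t_i+t_j)^2\big)\Big]\\
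&=\frac\lambda2\,t^{\mathsf T}\Big[\Big(1-\frac{11}9+\frac13\Big)I+\frac19A_{\mathcal G}\Big]t=\frac\lambda{18}\,t^{\mathsf T}(I+A_{\mathcal G})t.
\end{aligned}
$$

By (6) and Lemma 8,

$$
C_\gamma(\delta)=J_\gamma(P)+\lambda\delta-\frac{\lambda\delta^2}{18\alpha}+O\big(n^{O(1)}\delta^{9/4}\big).
$$

Here $J_\gamma(P)$ and $\lambda=\Theta_\gamma(1/n)$ are known rationals. For $\delta=n^{-c'}$ with a large constant $c'$, the remainder is below $\lambda\delta^2/(72n^2)$. An approximation to that accuracy determines $\alpha$. ∎

## Appendix B. Lemmas on Likelihood Balls

**Lemma 6.** *Let $q$ be substochastic, and let $\pi>0$ satisfy $\pi q\le\pi$. Then there is a stochastic $Q\ge q$ with $\pi Q=\pi$.*

**Proof.** The column vector $a=\mathbf 1-q\mathbf 1$ and the row vector $b=\pi-\pi q$ are non-negative, and $\pi a=b\mathbf 1$. If this common value is zero, take $Q=q$. Otherwise take $Q=q+ab/(\pi a)$. ∎

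**Lemma 7.** *Let $p,p'$ be distributions and let $\|F\|_\infty\le1/4$. Then*

$$
(p'-p)F-\mathbf I(p,p')\le\tfrac12\mathrm{Var}_p(F)+\tfrac12\big((p'-p)F\big)^2+O(\|F\|_\infty^3).
$$

*For $p'_y=p_y(1+F_y-pF)$, we have $(p'-p)F=\mathrm{Var}_p(F)$ and $\mathbf I(p,p')=\tfrac12\mathrm{Var}_p(F)+O(\|F\|_\infty^3)$.*

**Proof.** The numbers $p'_y(1+p'F-F_y)$ form a distribution, whose divergence from $p$ is non-negative. Hence $\mathbf I(p,p')\ge\sum_yp_y\ln(1+p'F-F_y)$. This is the one-row dual bound of Honda and Takemura (2010) and Cowan et al. (2019). Both assertions now follow from $\ln(1+u)=u-u^2/2+O(|u|^3)$ for $|u|\le1/2$. ∎

The last lemma covers both criteria. For $\gamma<1$, put

$$
Z=\gamma(I-\gamma P)^{-1},\qquad h=(I-\gamma P)^{-1}r,\qquad m=(1-\gamma)\nu Z.
$$

For $\gamma=1$ and irreducible $P$ with stationary distribution $\pi$, put

$$
Z=(I-P+\mathbf 1\pi)^{-1},\qquad h=Zr,\qquad m=\pi.
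$$

Let $\Delta=Q-P$, and let $\|\cdot\|$ denote the maximum absolute row sum. If $\|\Delta Z\|<1$, then

$$
J_\gamma(Q)-J_\gamma(P)=\sum_{j\ge0}m(\Delta Z)^j\Delta h. \tag{8}
$$

For $\gamma<1$ this is the resolvent series. For $\gamma=1$ it follows by iterating $\pi_Q=\pi+\pi_Q\Delta Z$, which holds for every stationary distribution $\pi_Q$ of $Q$.

**Lemma 8.** *Fix a state $\top$, a non-empty set $U$ with $p_{x\top}=0$ for $x\in U$, and $\lambda>0$. Put*

$$
a_x=h_\top-p_xh,\qquad s_{xy}=\lambda w_x-m_x(h_y-p_xh).
$$

*Let $K\ge2$ bound $d$, $\|Z\|$, $\|h\|_\infty$, $\lambda^{\pm1}$ and all $w_x^{\pm1}$. Assume that:*

*(i) $h$ is constant on the support of each $p_x$;*

*(ii) $s_{x\top}=0$ for $x\in U$, and $s_{xy}\ge1/K$ for all other pairs with $p_{xy}=0$.*

*For $t\in\mathbb R^U$, extended by zero outside $U$, let $b_t(x)=t_xa_x$ and $f_t=Zb_t$. Define the quadratic form*

$$
\Phi(t)=\frac\lambda2\sum_{x\in U}w_xt_x^2-\sum_{x\in U}m_xt_x\big(f_t(\top)-p_xf_t\big)-\sum_{x\in S}\frac{m_x^2\,\mathrm{Var}_{p_x}(f_t)}{2\lambda w_x}, \tag{9}
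$$

*and let $\Phi^*=\min\{\Phi(t):t\ge0,\ \sum_xw_xt_x=1\}$. There is an absolute constant $c$ such that, for $\delta\le K^{-c}$,*

$$
\big|C_\gamma(\delta)-J_\gamma(P)-\lambda\delta+\Phi^*\delta^2\big|\le K^c\delta^{9/4}.
$$

**Proof.** We write $O^*(\cdot)$ for bounds that hide a fixed power of $K$.

Let $D(Q)\le\delta$. Decompose each row as $q_x=(1-\tau_x)p'_x+\sigma_x$. Here $p'_x$ is a distribution on the support of $p_x$, and $\sigma_x$ is a measure of mass $\tau_x$ outside that support. Then

$$
D(Q)=-\sum_xw_x\ln(1-\tau_x)+D',\qquad D'=\sum_xw_x\mathbf I(p_x,p'_x). \tag{10}
$$

Thus $\tau_x=O^*(\delta)$, and Pinsker's inequality gives $\|\Delta\|=O^*(\delta+\sqrt{D'})$.

By (i), the vector $b=\Delta h$ has entries $b_x=\sum_y\sigma_{xy}(h_y-p_xh)=O^*(\delta)$. Therefore (8) gives

$$
J_\gamma(Q)-J_\gamma(P)=\lambda\sum_xw_x\tau_x-\sum_{x,y}\sigma_{xy}s_{xy}+m\Delta Zb+O^*(\delta\|\Delta\|^2). \tag{11}
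$$

For $t\in\mathbb R^U$, write $F_x=m_xf_t/(\lambda w_x)$, a function on $S$.

*Lower bound.* Let $t^*$ attain $\Phi^*$, and put $t=\theta t^*$. Choose $\sigma_x=t_xe_\top$ and $p'_{xy}=p_{xy}(1+F_x(y)-p_xF_x)$. By (10) and Lemma 7,

$$
D(Q)=\theta+\tfrac12\sum_xw_xt_x^2+\tfrac12\sum_xw_x\mathrm{Var}_{p_x}(F_x)+O^*(\theta^3).
$$

Since $D(Q)\ge\theta$, continuity gives a $\theta\le\delta$ with $D(Q)=\delta$, and then $\theta=\delta+O^*(\delta^2)$. Here $b=b_t$ and $\|\Delta\|=O^*(\delta)$. Substitution in (11) yields

$$
J_\gamma(Q)-J_\gamma(P)=\lambda\delta-\Phi^*\delta^2+O^*(\delta^3).
$$

*Upper bound.* Let $Q$ be optimal. The last two terms of (11) are $O^*(\delta^{3/2})$. Comparison with the lower bound gives

$$
\lambda\Big(\delta-\sum_xw_x\tau_x\Big)+\sum_{x,y}\sigma_{xy}s_{xy}=O^*(\delta^{3/2}).
$$

Both terms on the left are non-negative. By (10), $D'=O^*(\delta^{3/2})$, and so $\|\Delta\|=O^*(\delta^{3/4})$. By (ii), the mass of $\sigma$ outside $U\times\{\top\}$ is $O^*(\delta^{3/2})$.

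Set $t_x=\sigma_{x\top}$ for $x\in U$. Up to errors $O^*(\delta^{3/2})$, we then have

$$
\sum_xw_xt_x=\delta,\qquad b=b_t,\qquad \Delta_x=(p'_x-p_x)+t_x(e_\top-p_x).
$$

Equation (10) also gives $\sum_xw_x\tau_x\le\delta-\frac12\sum_xw_xt_x^2-D'$. Substituting these relations in (11),

$$
\begin{aligned}
J_\gamma(Q)-J_\gamma(P)\le{}&\lambda\delta-\frac\lambda2\sum_xw_xt_x^2+\sum_xm_xt_x\big(f_t(\top)-p_xf_t\big)\\
&+\lambda\sum_xw_x\big[(p'_x-p_x)F_x-\mathbf I(p_x,p'_x)\big]+O^*(\delta^{9/4}).
\end{aligned}
$$

We have $\|F_x\|_\infty=O^*(\delta)$ and $(p'_x-p_x)F_x=O^*(\delta^{7/4})$. By Lemma 7, each bracket is at most $\frac12\mathrm{Var}_{p_x}(F_x)+O^*(\delta^3)$. The right side is thus at most $\lambda\delta-\Phi(t)+O^*(\delta^{9/4})$. Finally, homogeneity gives

$$
\Phi(t)\ge\Phi^*\Big(\sum_xw_xt_x\Big)^2=\Phi^*\delta^2+O^*(\delta^{5/2}).\qquad∎
$$
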